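\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\para}[1]{\vspace{2ex}\noindent\textbf{#1}}

\title{Weak Pseudorandom Functions with a Single Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
From any one-way function we construct weak pseudorandom functions that map $n$ bits to $n/\mathrm{polylog}(n)$ bits and are computed by polynomial-size circuits with a \emph{single} NOT gate. One NOT gate is necessary, and strong pseudorandom functions are known to need $\log n-O(1)$.

We also determine how secure such functions can be. With $m$ output bits and any positive constant number of negations, the best security is $\exp(\tilde\Theta((n/m)^{1/3}))$. Our circuits attain it if subexponentially hard one-way functions exist, and a new unconditional distinguisher shows that it cannot be exceeded. In particular, length-preserving weak pseudorandom functions need an unbounded number of negations. We show that $\log\log n+\omega(1)$ negations suffice for every polynomial output length.
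\end{abstract}

\maketitle

\section{Introduction}

Negation separates one-wayness from pseudorandomness. If one-way functions exist, then some are computed by small monotone circuits, whereas no pseudorandom generator is monotone~\cite{GI12}. We ask how much negation is needed to look random on random inputs.

\para{Pseudorandom functions.} A pseudorandom function (PRF)~\cite{GGM86} must look random to an adversary who chooses the inputs. A \emph{weak} PRF only faces an adversary who sees its values at uniformly random inputs. This is enough for symmetric encryption, where the output masks the message. Three parameters therefore matter: the circuit size, the security, and the output length.

\para{PRFs with few negations.} Guo, Malkin, Oliveira and Rosen~\cite{GMOR15} proved that a PRF needs $\log n-O(1)$ NOT gates, essentially as many as any function needs~\cite{Mar58}. For weak PRFs they ruled out only monotone circuits, using the weak learner of~\cite{BBL98}. Chen, Guo, Li, Lin and Sun~\cite{CGLLS22} took up the remaining range. Improving on the bound that follows from~\cite{BCOST15}, they distinguished circuits with $\log k$ negations from random functions in time $\exp(O(n^{1/3}(k\log n)^{2/3}))$. They conjectured that this is not tight. They asked how hard a weak PRF with one negation can be, and in particular whether it can always be broken in polynomial time.

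\para{Earlier hardness results.} Dachman-Soled et al.~\cite{DLMSWW09} showed, under cryptographic assumptions, that polynomial-size monotone circuits are hard to learn to accuracy slightly above $1/2+1/\sqrt n$. Lower bounds for learning functions with few negations to constant error appear in~\cite{BCOST15,Bla24}, without a bound on circuit size. These results leave the adversary a noticeable advantage, so they do not give pseudorandomness.

\subsection{Our Results}

\begin{definition}[Weak pseudorandom functions]
A family $\{F_\kappa:\{0,1\}^n\to\{0,1\}^m\}$ with a random key $\kappa$ is \emph{$(S,\epsilon)$-secure} if no circuit of size $S$, given examples $(x,F(x))$ at independent uniform points $x$, distinguishes $F=F_\kappa$ from a uniformly random function with advantage more than $\epsilon$. It is a \emph{weak PRF} if every polynomial-size circuit has negligible advantage.
\end{definition}

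As in~\cite{CGLLS22}, negations are counted in the circuit for $F_\kappa$ with the key hard-wired. The count is the total over all $m$ outputs. One-way functions are taken to be secure against circuits. They are \emph{subexponentially hard} if, for some $\alpha>0$, circuits of size $2^{n^\alpha}$ invert them with probability at most $2^{-n^\alpha}$.

\begin{theorem}\label{thm:one}
If one-way functions exist, then for every $m=o(n/\log^3n)$ there is a weak PRF from $n$ bits to $m$ bits computed by polynomial-size circuits with one NOT gate.
\end{theorem}

So the negation complexity of efficient weak PRFs is exactly one, under the minimal cryptographic assumption. Theorem~\ref{thm:one} is the case $\nu=1$ of the next result.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ for which the following holds. Let $1\le\nu\le\log n$ and
\[w=\big\lfloor(4^\nu n/m)^{1/3}\big\rfloor .\]
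If one-way functions exist and $w=\omega(\log n)$, there is a weak PRF from $n$ bits to $m$ bits computed by circuits of size $\poly(n)$ with $\nu$ negations. If subexponentially hard one-way functions exist and $w\ge C\log n$, there is a $(2^{cw},2^{-cw})$-secure family of such circuits.
\end{theorem}

For $m=1$ and $k=2^\nu$ the security is $\exp(\Omega(n^{1/3}k^{2/3}))$. Under the subexponential assumption, the distinguisher of Chen et al.\ is thus optimal up to the factor $\log^{2/3}n$ in its exponent, even against polynomial-size circuits. The dependence on $m$ is also necessary.

\begin{theorem}\label{thm:attack}
Let $m\le\poly(n)$ and $k=2^\nu\le\frac14\log\log n$. No family of functions from $n$ bits to $m$ bits computed by circuits with $\nu$ negations, of any size, is $(S,1/3)$-secure for
\[S=\poly(n)\cdot\exp\Big(\Gamma\cdot\big(n\log^2n/m\big)^{1/3}\Big),\qquad\text{where }\Gamma=2^{O(8^k)}.\]
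\end{theorem}

For constant $\nu\ge1$, Theorems~\ref{thm:main} and~\ref{thm:attack} match up to logarithmic factors in the exponent. One negation yields $n/\log^4n$ pseudorandom bits, and no constant number of negations yields $n/\log n$. For $m\ge n^{1.01}$, more than $\log\log\log n-2$ negations are needed. Even then, weak PRFs need exponentially fewer negations than strong ones.

\begin{theorem}\label{thm:long}
If one-way functions exist, then for all $m\le\poly(n)$ and $\nu=\log\log n+\omega(1)$ there is a weak PRF from $n$ bits to $m$ bits computed by polynomial-size circuits with $\nu$ negations.
\end{theorem}

\para{Our Techniques.} We start from random monotone DNFs, introduced by Talagrand~\cite{Tal96} and used for learning lower bounds in~\cite{BBL98,Bla24}. If the terms have width $w$, two random inputs satisfy a common term with probability exponentially small in $w$. Random data attached to the terms therefore give each sample fresh randomness. Like Black~\cite{Bla24}, we spend additional negations on separate DNFs for separate ranges of Hamming weights. Two obstacles remain.

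The first is size: there are exponentially many terms. We arrange them as the paths of a pseudorandom forest, in which a typical input reaches polynomially many nodes. Exploring the forest requires evaluating a PRF at each node reached, and a PRF is far from monotone. We show that any such sparse search can nevertheless be carried out by a small monotone circuit. This plays the role that Berkowitz's theorem on slice functions~\cite{Ber82} plays in~\cite{DLMSWW09,GI12}, but it applies to almost all inputs.

The second is drift: heavier inputs satisfy more terms, which biases every monotone statistic upward. We generate two monotone strings, one slightly too heavy and one slightly too light, and use the NOT gate to select one of them. We give a monotone selection rule whose output is \emph{exactly} uniform while the number of satisfied terms varies by a factor $1+\Theta(1/\sqrt m)$. All but a $2^{-\Omega(w)}$ fraction of inputs have weight $n/2\pm O(\sqrt{nw})$, and over these weights the number of satisfied terms varies by a factor $1+O(w^{3/2}/\sqrt n)$. This gives $w=\Theta((n/m)^{1/3})$.

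The distinguisher follows the plan of Chen et al.: find a Hamming weight at which influence is small, and search there for low-degree correlations. The new factor $\sqrt m$ comes from the output weight. While no NOT gate changes value, every output flip raises this weight, and it has only $O(\sqrt m)$ room to move. A correlation inequality lets us ignore the edges on which a NOT gate does change.

\para{Paper Organization.} Section~2 collects standard tools. Sections~3 and~4 remove the two obstacles. Section~5 gives the constructions and Section~6 the distinguisher.

\section{Preliminaries}

We write $\log$ for the base 2 logarithm, $|x|$ for Hamming weight and $[P]$ for the indicator of a statement $P$. Throughout, $n$ is sufficiently large.

\subsection{Circuits with Few Negations}
Circuits use AND, OR and NOT gates and constants. The functions $[\,|x|\ge j\,]$ have monotone circuits of polynomial size. By De Morgan's laws, a circuit for $P(a)$ can be turned into a monotone circuit of at most twice the size that computes $P(a)$ from the \emph{dual-rail encoding} $(a_i,\neg a_i)_i$.

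\begin{lemma}[Fischer~\cite{Fis75}]\label{lem:sorted}
A circuit of size $\poly(2^\nu)$ with $\nu$ negations computes the complements of $2^\nu-1$ bits that are given in sorted order.
\end{lemma}

\begin{lemma}[after Markov~\cite{Mar58}]\label{lem:levels}
If $F:\{0,1\}^n\to\{0,1\}^m$ has a circuit with $\nu$ negations, there is a monotone map $\ell:\{0,1\}^n\to\{0,\dots,2^\nu-1\}$ such that $F$ is monotone on each level $\ell^{-1}(j)$.
\end{lemma}
\begin{proof}
Let the binary digits of $\ell(x)$, most significant first, be the inputs to the NOT gates in topological order. Let $x\le x'$. The first digit in which $\ell(x)$ and $\ell(x')$ differ is a monotone function of the input and the outputs of earlier NOT gates, so it increases. If no digit differs, then $F(x)\le F(x')$.
\end{proof}

\subsection{Pseudorandom Functions}
One-way functions give polynomial-time PRFs of any polynomial input and output lengths, secure against adaptive queries~\cite{HILL99,GGM86}. Under subexponential hardness, a key of sufficiently large length $\poly(n)$ limits circuits of size $2^{2n}$ to advantage $2^{-n}$.

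\subsection{Biased Measures}
See~\cite[Chapter 8]{OD14} for background. Under $\mu_p$, the bits of $x$ are independently $1$ with probability $p$. The functions $\chi^p_I(x)=\prod_{t\in I}(x_t-p)/\sqrt{p(1-p)}$ form an orthonormal basis, and $\hat g(I)$ denotes the coefficients of $g$ in it. Let $\partial_tg(x)=g(x^{t\to1})-g(x^{t\to0})$. We use the identities
\begin{align}
\frac{d}{dp}\E_{\mu_p}g&=\sum_t\E_{\mu_p}\partial_tg,\label{eq:russo}\\
\mathrm{Cov}_{\mu_p}(g,h)&=p(1-p)\sum_t\E\big[\E(\partial_tg\mid x_{<t})\,\E(\partial_th\mid x_{<t})\big].\label{eq:cov}
\end{align}
The first is the Margulis--Russo formula. The second holds because the martingale $\E(g\mid x_{\le t})$ has increments $(x_t-p)\E(\partial_tg\mid x_{<t})$.

\section{Monotone Circuits for Sparse Searches}

Consider a forest of $R$ complete ternary trees of depth $w$. A node is named by its root and its path from the root, using $b=O(w+\log R)$ bits. Every node other than a root has a positive integer \emph{label}. For $x\in\{0,1\}^n$, put $x_i=0$ for $i>n$. A node is \emph{live} if $x_i=1$ for every label $i$ on its path, including its own. Let $A_j(x)$ be the set of live nodes at depth $j$, and let $A(x)=A_w(x)$. We call $x$ \emph{$K$-sparse} if $|A_j(x)|\le K$ for all $j$.

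\begin{lemma}\label{lem:search}
Suppose that the labels and a predicate $P$ are computed from node names by circuits of size $S$, with any number of negations. For all $K$ and $N$, there is a monotone circuit of size $\poly(n,b,K,S)$ which on every $K$-sparse $x$ decides whether at least $N$ leaves of $A(x)$ satisfy $P$.
\end{lemma}

We store small sets in hash tables, in the spirit of~\cite{FKS84}. Let $\mathbb F$ be a field of characteristic two with $K^2b<|\mathbb F|\le2K^2b$. For $\alpha\in\mathbb F$ and $a\in\{0,1\}^b$, put $h_\alpha(a)=\sum_ia_i\alpha^{i-1}$. The \emph{sketch} of a set $A\subseteq\{0,1\}^b$ consists of the bits
\[z_{\alpha,\beta,i,e}=[\,\exists a\in A:\ h_\alpha(a)=\beta\text{ and }a_i=e\,]\qquad(\alpha,\beta\in\mathbb F,\ 1\le i\le b,\ e\in\{0,1\}).\]

\begin{proposition}\label{prop:sketch}
For every $N$ and every predicate $P$ with a circuit of size $S$, a monotone circuit of size $\poly(b,K,S)$ decides, from the sketch of any set $A$ with $|A|\le K$, whether at least $N$ elements of $A$ satisfy $P$.
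\end{proposition}

We derive the lemma first.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We compute the sketches of $A_0(x),\dots,A_w(x)$ in turn. The first is constant. The bit $z_{\alpha,\beta,i,e}$ of the sketch of $A_{j+1}(x)$ equals
\[\bigvee_{t=1}^n\Big(x_t\wedge\big[\text{some }a\in A_j(x)\text{ has a child }a'\text{ with label }t,\ h_\alpha(a')=\beta,\ a'_i=e\big]\Big).\]
The condition on $a$ has a circuit of polynomial size. So Proposition~\ref{prop:sketch}, with $N=1$, computes the bracket monotonically from the sketch of $A_j(x)$. A last application to the sketch of $A_w(x)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Two distinct strings collide under $h_\alpha$ for fewer than $b$ values of $\alpha$. Hence $h_\alpha$ is injective on $A$ for more than half of all $\alpha$. For such an $\alpha$, each block $(z_{\alpha,\beta,i,e})_{i,e}$ is either zero or the dual-rail encoding of an element of $A$, and each element appears once.

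Apply the dual-rail circuit for $P$ to every block, and AND the result with $z_{\alpha,\beta,1,0}\vee z_{\alpha,\beta,1,1}$. For each $\alpha$, test whether at least $N$ values of $\beta$ give $1$. The answer is correct whenever $h_\alpha$ is injective on $A$, so the majority over $\alpha$ is correct.
\end{proof}

\section{Uniform Outputs from One Negation}

This section turns $N$ random items into $m$ uniform bits, for all $N$ in an interval, by a rule that is monotone except for its last step.

\begin{lemma}\label{lem:gadget}
There is a constant $0<c_1\le1/2$ for which the following holds. Let $m\ge1$, $\eta=c_1/\sqrt m$ and $N_0>0$. There are thresholds $\theta_0(N),\theta_1(N),\theta_2(N,i,j)\in(0,1)$, defined for integers $N\in[N_0,e^\eta N_0]$ and $0\le i,j\le m$ and nondecreasing in every argument, with this property. Let $T_1,\dots,T_{2m+1}$ be independent, each the minimum of $N$ independent uniform numbers in $[0,1]$. Define $Y,Z\in\{0,1\}^m$ and $G\in\{0,1\}$ by
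\begin{equation}\label{eq:YZG}
Y_i=[T_i<\theta_0(N)],\qquad Z_i=[T_{m+i}<\theta_1(N)],\qquad G=[T_{2m+1}<\theta_2(N,|Y|,|Z|)].
\end{equation}
Then $(\neg G\wedge Y)\vee(G\wedge Z)$ is uniform on $\{0,1\}^m$.
\end{lemma}

Fix a sufficiently small absolute constant $\sigma\in(0,1]$. For $y\in\{0,1\}^m$ and real $\lambda$, put
\[\xi(y)=\sigma\,\frac{|y|-m/2}{\sqrt m},\qquad M(\lambda)=2^{-m}\sum_ye^{\lambda\xi(y)},\qquad P_\lambda(y)=\frac{2^{-m}e^{\lambda\xi(y)}}{M(\lambda)}.\]
Under $P_\lambda$ the bits are independent, and each is $0$ with probability $1/(1+e^{\lambda\sigma/\sqrt m})$. The lemma rests on the following selection rule.

\begin{proposition}\label{prop:select}
There is a constant $c_0>0$ such that, for every $m$, there are numbers $q_s(y,z)\in(0,1)$, for $s\in[1/3,2/3]$ and $y,z\in\{0,1\}^m$, with these properties.
\begin{enumerate}
\item $q_s(y,z)$ depends only on $s,|y|,|z|$, and is nonincreasing in $|y|$ and in $|z|$.
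\item $\partial_s\ln\ln(1/q_s(y,z))\ge c_0$.
\item Draw $Y\sim P_s$ and $Z\sim P_{s-1}$ independently. Output $Y$ with probability $q_s(Y,Z)$, and $Z$ otherwise. Then the output is uniform.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Put $s=1/3+\ln(N/N_0)/(3\eta)$. By (3), it suffices to make $Y_i$, $Z_i$ and $G$ vanish with respective probabilities
\[\frac1{1+e^{s\sigma/\sqrt m}},\qquad\frac1{1+e^{(s-1)\sigma/\sqrt m}},\qquad q_s(Y,Z).\]
If $\pi(s)$ is one of these probabilities, the threshold $\theta=1-\pi(s)^{1/N}$ achieves it. By (1), $\theta_2$ is nondecreasing in $i$ and $j$. Moreover $\ln\ln\frac1{1-\theta}=\ln\ln\frac1\pi-\ln N$, so $\theta$ is nondecreasing in $N$ provided that $\partial_s\ln\ln(1/\pi)\ge3\eta$. This derivative is at least $\sigma/(2\sqrt m)$ in the first two cases, by direct calculation, and at least $c_0$ in the third. Take $c_1=\min(\sigma/6,c_0/3)$.
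\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
We first choose the probability with which each string should be kept. Define
\[\psi_s(t)=1\quad(t\le0),\qquad\psi_s(t)=\frac{e^{-st}-se^{-t}}{1-s}=e^{-t}+\int_0^te^{-r-s(t-r)}\,dr\quad(t\ge0).\]
Checking the two signs of $t$ separately gives
\begin{equation}\label{eq:id}
(1-s)\,e^{st}\,\psi_s(t)+s\,e^{(s-1)t}\,\psi_{1-s}(-t)=1\qquad(t\in\mathbb R).
\end{equation}
The function $\psi_s$ is nonincreasing. For $t\ge0$ and $s\in[1/3,2/3]$,
\begin{equation}\label{eq:psi}
e^{-t}\le\psi_s(t)\le1,\qquad\max(0,t-3)\le-\partial_s\ln\psi_s(t)\le t.
\end{equation}
Indeed, the integral form gives $\psi_s\ge e^{-t}$ and $0\le-\partial_s\psi_s\le t\psi_s$. The bound $t-3$ follows from $\ln\psi_s=-st+\ln(1-se^{-(1-s)t})-\ln(1-s)$, whose middle term decreases in $s$.

Let $U=\psi_s(\xi(Y))$ and $V=\psi_{1-s}(-\xi(Z))$, with $Y,Z$ as in (3). For $u,v\in[0,1]$, put
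\[f(u)=\frac{\E[1/(u+V)]}{\E V},\qquad g(v)=\frac{\E[1/(U+v)]}{\E U},\qquad\gamma=\frac{(1-s)M(s)-\E[Vg(V)]}{\E V}.\]
All three depend on $s$. The selection rule is
\[Q(u,v)=\frac u{u+v}+uv\big(\gamma-f(u)+g(v)\big),\qquad q_s(y,z)=Q\big(\psi_s(\xi(y)),\,\psi_{1-s}(-\xi(z))\big).\]

\begin{claim}\label{cl:est}
Uniformly in $m$, $s\in[1/3,2/3]$ and $u\in[0,1]$,
\[f(u)=\frac1{1+u}+O(\sigma),\qquad f'(u)=-\frac1{(1+u)^2}+O(\sigma),\qquad\partial_sf(u)=O(\sigma).\]
The same holds for $g$. Also $\gamma=\frac12-s+O(\sigma)$ and $\partial_s\gamma=-1+O(\sigma)$.
\end{claim}
\begin{proof}
Let $t,t'$ be the values of $\xi$ at two independent uniform strings, and let $\rho=|t|+|t'|$. Consider $M(s)$, $M(s-1)$, and the numbers $M(s)M(s-1)\E X$ for
\[X\in\big\{U,\ V,\ V/(U+V),\ (u+V)^{-1},\ (u+V)^{-2},\ (U+v)^{-1},\ (U+v)^{-2}\big\}.\]
Each has the form $\E H(s,t,t')$, where $H(s,0,0)$ does not depend on $s$. By~\eqref{eq:psi}, both $|H(s,t,t')-H(s,0,0)|$ and $|\partial_sH(s,t,t')|$ are $O(\rho e^{O(\rho)})$. Hoeffding's inequality gives $\Pr[|t|>\sigma r]\le2e^{-2r^2}$, so these bounds have expectation $O(\sigma)$. Thus $M(s)$ and $M(s-1)$ are $1+O(\sigma)$, each $\E X$ is within $O(\sigma)$ of the value of $X$ at $U=V=1$, and all have $s$-derivative $O(\sigma)$. Substitute into the definitions, using $\E[Vg(V)]=\E[V/(U+V)]/\E U$.
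\end{proof}

\para{Monotonicity.} By the claim,
\begin{align*}
\partial_uQ&=v\Big(\frac1{(u+v)^2}-\frac1{(1+u)^2}+\frac1{1+v}+\frac12-s+O(\sigma)\Big),\\
-\partial_vQ&=u\Big(\frac1{(u+v)^2}-\frac1{(1+v)^2}+\frac1{1+u}-\frac12+s+O(\sigma)\Big).
\end{align*}
Write $a=(u+v)^{-2}$. For small $\sigma$, each large parenthesis is at least $a-a'+1/4$ for some $a'\le\min(a,1)$, and this is at least $a/4$. Hence
\begin{equation}\label{eq:der}
\partial_uQ\ge\frac v{4(u+v)^2},\qquad-\partial_vQ\ge\frac u{4(u+v)^2}.
\end{equation}
This proves (1). For $u,v>0$ we have $Q(0,v)=0$ and $Q(u,0)=1$, so integrating~\eqref{eq:der} gives $u/8\le Q(u,v)<1$.

\para{Drift.} Fix $y,z$. Let $u,v$ be the arguments of $Q$ in $q=q_s(y,z)$, and let $\Lambda=\ln(1/u)$. By~\eqref{eq:psi}, $\partial_sv\ge0$ and $-\partial_su\ge u\max(0,\Lambda-3)$. By the claim, the $s$-derivative of $Q$ at fixed $u,v$ is at most $-uv/2$. With~\eqref{eq:der} and $u+v\ge e^{-\Lambda}$, this gives
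\[-\partial_sq\ge\frac{uv}{(u+v)^2}\Big(\frac{e^{-2\Lambda}}2+\frac{\max(0,\Lambda-3)}4\Big).\]
The claim also gives $|\gamma-f+g|\le1$, so $q\le3u/(u+v)$ and $1-q\le3v/(u+v)$. Since $q\ln(1/q)\le1-q$ and $q\ge u/8$,
\[q\ln(1/q)\le q(1-q)\big(1+\ln(1/q)\big)\le\frac{9uv}{(u+v)^2}\,(4+\Lambda).\]
The ratio of the two bounds is at least a positive constant for all $\Lambda\ge0$. This proves (2).

\para{Uniformity.} The definitions of $f$, $g$ and $\gamma$ give
\[\E Q(u,V)=u\,(1-s)M(s),\qquad\E[1-Q(U,v)]=v\,\big(\E[Uf(U)]-\gamma\E U\big).\]
So a string $y$ with $\xi(y)=t$ is output with probability
\[2^{-m}\Big((1-s)\,e^{st}\psi_s(t)+s'\,e^{(s-1)t}\psi_{1-s}(-t)\Big),\]
where $s'$ does not depend on $y$. These probabilities sum to $1$. By~\eqref{eq:id}, they also sum to $1$ when $s'$ is replaced by $s$. Hence $s'=s$, and~\eqref{eq:id} proves (3).
\end{proof}

\section{Weak PRFs with Few Negations}

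\subsection{Proof of Theorem~\ref{thm:main}}
Let $k=2^\nu$. Since $2\le k\le n$ and $w\ge1$, we have $w\le n$ and $m\le n^3$. With $\eta=c_1/\sqrt m$ as in Lemma~\ref{lem:gadget}, set
\[R=n^8,\qquad N_0=Re^{-\eta/3},\qquad\Delta=\frac{c_1\sqrt{nw}}{40},\qquad D=\Big\lfloor\frac{\eta n}{8w}\Big\rfloor.\]
From $w^3\le k^2n/m$ we get $(k/2)(D+1)\ge c_1\sqrt{nw}/16\ge2\Delta+1$. So the integers in $[n/2-\Delta,n/2+\Delta]$ can be split into at most $k/2$ \emph{windows}, each of at most $D+1$ consecutive integers.

Each window has its own forest of $R$ ternary trees of depth $w$. If $r$ is the least integer in the window, then $r\ge0.4n$, and the labels of the forest lie in $\{1,\dots,3r\}$. Each leaf also carries $2m+1$ \emph{marks} in $[0,1]$. In the \emph{ideal model}, all labels and marks are independent and uniform.

\para{Algorithm 1.} On input $x$:
\begin{enumerate}
\item Take the forest of the window containing $|x|$. Abort if there is none.
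\item Compute $A_0(x),\dots,A_w(x)$ in turn. Abort if one has more than $2R$ nodes, or if $N(x)=|A(x)|$ is outside $[N_0,e^\eta N_0]$.
\item Let $T_i$ be the least $i$th mark among the leaves in $A(x)$.
\item Compute $Y,Z,G$ by~\eqref{eq:YZG} with $N=N(x)$, and output $(\neg G\wedge Y)\vee(G\wedge Z)$.
\end{enumerate}

\begin{proposition}\label{prop:ideal}
In the ideal model, run Algorithm~1 on $S$ independent uniform inputs. Except with probability $S^2\poly(n)2^{-\Omega(w)}$, no run aborts and the $S$ sets of live leaves are pairwise disjoint.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, Step 1 aborts with probability at most $2e^{-2\Delta^2/n}$. Now fix $x$ in the window starting at $r$, and let $\rho=|x|/r$. Then $1\le\rho^w\le e^{wD/r}\le e^{\eta/3}$.

Given the labels down to depth $j$, the size $|A_{j+1}|$ is binomial with $3|A_j|$ trials and mean $\rho|A_j|$. If $|A_j|\le2R$, it is within $\sqrt{nR}$ of this mean except with probability $2e^{-n/3}$. As long as no such exception occurs, induction gives
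\[\big||A_j|-\rho^jR\big|\le j\rho^j\sqrt{nR}\le2Rn^{-5/2}=o(\eta R).\]
So every $|A_j|$ lies in $[Re^{-\eta/3},Re^{2\eta/3}]\subseteq[R/2,2R]$, and Step 2 does not abort.

Two uniform inputs satisfy $|x\wedge x'|\le0.3n$ except with probability $e^{-n/200}$. If such inputs lie in the same window, the expected number of leaves live for both is $R\,3^w(|x\wedge x'|/3r)^w\le R(3/4)^w$. A union bound finishes the proof.
\end{proof}

The event in the proposition does not depend on the marks. When it holds, different runs use different marks. By Lemma~\ref{lem:gadget}, their outputs are then independent and uniform given the inputs.

\para{The key.} Let $H_\kappa$ be a PRF whose input is a window and a node name, and whose output is $2m+2$ numbers of $n$ bits each. The first, reduced modulo $3r$, gives the label. The others, read as binary fractions, are the marks. Replace the thresholds by $n$-bit approximations, and take running maxima to keep them nondecreasing. The formulas of Section~4 allow this to be done in polynomial time.

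A run of Algorithm~1 reads $\poly(n)$ labels and marks. If $H_\kappa$ is replaced by a random function, each label is $O(n2^{-n})$-close to uniform, and rounding matters only when a mark is within $O(2^{-n})$ of one of $\poly(n)$ thresholds. So $S$ runs are $S\,\poly(n)2^{-n}$-close to the ideal model.

\para{The circuit.} Fix a window. Lemma~\ref{lem:search}, with $K=2R$, gives monotone circuits of size $\poly(n)$ for the events $N(x)\ge N$ and $T_i<\theta$. The second event says that at least one live leaf has $i$th mark below $\theta$. Because the thresholds are nondecreasing,
\begin{align*}
Y_i&=\bigvee_N\ [N(x)\ge N]\wedge[T_i<\theta_0(N)],\\
G&=\bigvee_{N,i,j}[N(x)\ge N]\wedge[\,|Y|\ge i\,]\wedge[\,|Z|\ge j\,]\wedge[T_{2m+1}<\theta_2(N,i,j)],
\end{align*}
and likewise for $Z_i$. These monotone circuits are correct on all inputs of the window on which Algorithm~1 does not abort.

Let the windows start at $r_1<r_2<\cdots$. The bits $[\,|x|\ge r_h]$ for $h\ge2$ are sorted, and there are at most $k/2-1$ of them. By Lemma~\ref{lem:sorted}, $\nu-1$ negations give their complements. With these we select the $Y,Z,G$ of the correct window. One more negation, shared by all outputs, gives $\neg G$. Let $F_\kappa$ be the function computed by this circuit. It agrees with Algorithm~1 whenever the algorithm does not abort.

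\para{Security.} Take a distinguisher of size $S$, which reads at most $S$ examples. Simulate it by an oracle circuit of size $S\,\poly(n)$ that produces the examples by Algorithm~1. Consider two versions, one that rejects on an abort and one that accepts. With oracle $H_\kappa$, their acceptance probabilities bound that of the distinguisher on $F_\kappa$ from below and above.

With a random oracle, both are within $S^2\poly(n)2^{-\Omega(w)}$ of the acceptance probability on independent uniform pairs $(x,y)$. Examples of a random function are $S^22^{-n}$-close to such pairs. Hence the advantage against $F_\kappa$ is at most
\[\epsilon_H+S^2\poly(n)2^{-\Omega(w)},\]
where $\epsilon_H$ is the best advantage against $H_\kappa$ of circuits of size $S\,\poly(n)$. Both assertions of the theorem follow from Section~2.2.\qed

\subsection{Proof of Theorem~\ref{thm:long}}
We may assume that $k=2^\nu\le n$. Note that $k=\omega(\log n)$. Use the forest built above for one negation and one output bit; there is one window, and $w=\Theta(n^{1/3})$. In place of marks, give each leaf a uniform $m$-bit string, and \emph{select} each leaf independently with probability $k/(4R)$. The output is the XOR of the strings at the $J$ selected live leaves. Abort as before, and also if $J=0$ or $J\ge k$.

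When $R/2\le N(x)\le2R$, the variable $J$ is binomial with mean in $[k/8,k/2]$. So the new abort has probability $2^{-\Omega(k)}$, which is negligible. By Proposition~\ref{prop:ideal}, polynomially many random inputs use disjoint nonempty sets of strings, except with negligible probability. Their outputs are then independent and uniform. We derive all random choices from $H_\kappa$ and conclude security as before.

Let $J_{i,e}$ count the selected live leaves whose $i$th bit is $e$. When there is no abort, output bit $i$ equals
\[\bigvee_{a\text{ odd},\ a'\ge0,\ a+a'<k}[J_{i,1}\ge a]\wedge[J_{i,0}\ge a']\wedge[J\le a+a'].\]
Lemma~\ref{lem:search} gives monotone circuits for the first two factors and for the sorted bits $[J\ge1],\dots,[J\ge k-1]$. The third factor is the complement of one of these bits, or the constant $1$ when $a+a'=k-1$. By Lemma~\ref{lem:sorted}, $\nu$ negations suffice for all outputs together.\qed

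\section{A Distinguisher for Long Outputs}

We now prove Theorem~\ref{thm:attack}. Put $k=2^\nu$ and $\zeta=64^{-8^k}$. For $y\in\{0,1\}^m$, let $W(y)=(|y|-m/2)/\sqrt m$, and call $y$ \emph{skewed} if $|W(y)|>1/\zeta$. By Chebyshev's inequality, a uniform string is skewed with probability at most $\zeta/8$.

\begin{lemma}\label{lem:structure}
Let $F:\{0,1\}^n\to\{0,1\}^m$ have a circuit with $\nu$ negations, where $m\ge8/\zeta^2$. Let $0<\tau\le1/4$ and $d=\lfloor\zeta^{-5}/(\tau\sqrt m)\rfloor$. There is $p\in[1/2,1/2+\tau]$, with $n^2(p-1/2)$ an integer, such that under $\mu_p$ one of the following holds.
\begin{enumerate}
\item $F(x)$ is skewed with probability more than $\zeta/4$.
\item For some $i\ne i'$, the function $g_{ii'}=(-1)^{F_i+F_{i'}}$ satisfies $\sum_{|I|\le d}\hat g_{ii'}(I)^2\ge\zeta^2/16$.
\end{enumerate}
\end{lemma}

Define the \emph{overlap} $\phi(x,x')=\frac1m\sum_i(-1)^{F_i(x)+F_i(x')}$. For $L\subseteq\{0,1\}^n$, define the average influence inside $L$ by
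\[\mathbf I_L=\frac1m\sum_{i=1}^m\sum_{t=1}^n\Pr_{x\sim\mu_p}\big[x^{t\to0},x^{t\to1}\in L\text{ and }\partial_tF_i(x)\ne0\big].\]
The next proposition finds a level on which small inner influence forces large overlap. For a monotone set, inequalities of this kind are due to Ding and Mossel~\cite{DM14} and to Fei and Ferreira Pinto~\cite{FF25}. For an intermediate level with no inner influence, the inequality we use is Harris's; see Gladkov~\cite{Gla23} for a stronger form.

\begin{proposition}\label{prop:level}
Let $\ell:\{0,1\}^n\to\{0,\dots,3k-1\}$ be monotone, and let $F$ be monotone on each level of $\ell$. There is a level $L$ with $\mu_p(L)\ge\zeta$ such that, if $\mathbf I_L\le\zeta^2/32$, then $\E\phi(x,x')^2\ge\zeta^2/2$ for independent $x,x'\sim\mu_p$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Take $\ell_0$ from Lemma~\ref{lem:levels}. Let $\ell=3\ell_0+e$, where $e$ is $0$, $1$ or $2$ according as $W(F(x))$ is below, in or above $[-1/\zeta,1/\zeta]$. Then $\ell$ is monotone, and $F$ is monotone on its levels. Call the levels with $e=1$ \emph{central}, and let $\mathbf I$ be the sum of $\mathbf I_L$ over them.

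Let $\Phi(x)$ be $2\ell_0(x)/\zeta$ plus the point of $[-1/\zeta,1/\zeta]$ nearest to $W(F(x))$. This function is monotone, with values in an interval of length $2k/\zeta$. On an edge inside a central level, $\sqrt m\,\partial_t\Phi$ is the number of output bits that flip. So~\eqref{eq:russo} gives $\sqrt m\,\mathbf I\le\frac d{dp}\E_{\mu_p}\Phi$. By the mean value theorem, this derivative is at most $2k/(\zeta\tau)$ somewhere in $[1/2,1/2+\tau]$. Applying~\eqref{eq:russo} twice bounds the second derivative by $2kn^2/\zeta$ in absolute value. After rounding $p$ down to the grid, we therefore have
\[\mathbf I\le\bar{\mathbf I}:=\frac{4k}{\zeta\tau\sqrt m}.\]

Suppose that (1) fails. Let $\delta=\min(1,\zeta^2/(128\,\bar{\mathbf I}))$. Leave each coordinate free independently with probability $\delta$, and fix the others according to $\mu_p$. In the resulting subcube, the noncentral levels have expected total measure at most $\zeta/4$, and the expected value of $\mathbf I$ is at most $\delta\bar{\mathbf I}\le\zeta^2/128$. By Markov's inequality, with probability at least $1/2$ the former is less than $\zeta$ and the latter is at most $\zeta^2/32$. In such a subcube, the level given by Proposition~\ref{prop:level} is central and satisfies the influence condition.

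Let $x,x'$ be independent $\mu_p$-completions of the same random restriction. We have shown that
\[\frac{\zeta^2}4\le\E\phi(x,x')^2=\frac1{m^2}\sum_{i,i'}\sum_I(1-\delta)^{|I|}\,\hat g_{ii'}(I)^2.\]
The terms with $i=i'$ contribute $1/m\le\zeta^2/8$, so the inner sum is at least $\zeta^2/8$ for some $i\ne i'$. Finally, either $\delta=1$ or $\delta(d+1)\ge\zeta^{-2}/(512k)\ge\ln(16/\zeta^2)$. In both cases the sets with $|I|>d$ contribute at most $\zeta^2/16$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Let $a_j=\Pr[\ell\ge j]$, so that $a_0=1$ and $a_{3k}=0$. Take the first $j$ with $a_{j+1}\le a_j^2/64$. Then $a_j/64\ge64^{-2^j}\ge\zeta$. The level $L=\ell^{-1}(j)$ has measure $b\ge63a_j/64\ge\zeta$, and $a_{j+1}\le b^2/32$.

For an output bit $i$, let $g=[\ell>j]+[\ell=j]F_i$ and $h=[\ell>j]+[\ell=j](1-F_i)$. Both are Boolean and $g$ is monotone. Also $\partial_th\ge0$, except on edges inside $L$ along which $F_i$ flips. Hence~\eqref{eq:cov} shows that the average over $i$ of $\mathrm{Cov}(g,h)$ is at least $-\mathbf I_L$. Since $\E gh=a_{j+1}$,
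\[\frac1m\sum_i\Pr[x\in L,F_i=1]\,\Pr[x\in L,F_i=0]\le a_{j+1}+\mathbf I_L\le\frac{b^2}{16}\]
whenever $\mathbf I_L\le\zeta^2/32$. It follows that $\E\big(\phi(x,x')\,[x,x'\in L]\big)\ge b^2-4b^2/16=3b^2/4$. By Cauchy--Schwarz, $\E\phi^2\ge9b^2/16\ge\zeta^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
The bound on $k$ gives $1/\zeta=n^{o(1)}$. Suppose first that $m<8/\zeta^2$. With $\ell$ from Lemma~\ref{lem:levels}, $F_1$ is the parity of the $2k-1$ monotone functions $[2\ell+F_1\ge j]$, $1\le j<2k$. By~\cite[Theorem 1.3]{CGLLS22}, no family of such functions is $(\exp(O((k^2n\log^2n)^{1/3})),1/3)$-secure. This is within the claimed bound.

Otherwise, apply Lemma~\ref{lem:structure} with $\tau=(\log n/(n\sqrt m))^{1/3}$. Let $\pi\le\zeta/8$ be the fraction of skewed strings. For every $p$ in the grid, all $i\ne i'$ and all $|I|\le d$, consider the tests
\[2^n\mu_p(x)\,\big([y\text{ is skewed}]-\pi\big)\qquad\text{and}\qquad2^n\mu_p(x)\,\chi^p_I(x)\,(-1)^{y_i+y_{i'}}\]
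on an example $(x,y)$. There are $B\le\poly(n)(n+1)^d$ tests. For uniform $x$ we have $\E(2^n\mu_p(x))^2\le(1+4\tau^2)^n$, and $|\chi_I^p|\le2^d$. So each test has variance at most $V=4^de^{4\tau^2n}$.

Put $\beta=\zeta(n+1)^{-d/2}/8$. The distinguisher draws $\lceil40BV/\beta^2\rceil$ examples, and accepts if some test has empirical mean at least $\beta/2$ in absolute value. For independent examples, Chebyshev's inequality shows that with probability at least $9/10$ all empirical means have error less than $\beta/2$.

\para{Completeness.} For every fixed key, Lemma~\ref{lem:structure} provides a test whose mean is at least $\beta$ in absolute value. So we accept with probability at least $9/10$.

\para{Complexity.} The time is $\poly(n)\exp(O(d\log n+\tau^2n))$. Here $\tau^2n=(n\log^2n/m)^{1/3}$, and $d\log n\le\zeta^{-5}\tau^2n$.

\para{Soundness.} The number of examples is $2^{o(n)}$, so those of a random function are $o(1)$-close to independent uniform pairs. On such pairs every test has mean zero. So we accept with probability at most $1/10+o(1)$.
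\end{proof}

\section{Discussion and Open Problems}

\noindent\textbf{Long outputs.} We have not determined the number of negations needed for polynomial output lengths $m\ge n^{1.01}$. Our bounds are $\log\log\log n-2$ and $\log\log n+\omega(1)$. The lower bound is limited by the doubly exponentially small constant $\zeta$ in Proposition~\ref{prop:level}.

\para{Logarithmic factors.} One negation supports every output length $o(n/\log^3n)$, but not $n/\log n$. Where is the threshold? The gap comes from the same factor $\log^{2/3}n$ that separates Theorem~\ref{thm:main} from the distinguisher of~\cite{CGLLS22}.

\para{Depth.} Our circuits explore the forest one layer at a time and evaluate a PRF in each layer. Can the security of Theorem~\ref{thm:main} be reached by circuits of logarithmic depth with one negation?

\end{document}
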